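\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,mathtools,amssymb}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\calH{\mathcal{H}}
\def\calJ{\mathcal{J}}
\def\calQ{\mathcal{Q}}
\def\calS{\mathcal{S}}
\def\calU{\mathcal{U}}
\def\barQ{\overline{\mathcal{Q}}}
\def\pdata{P_{\mathrm{data}}}
\def\hatpdata{\widehat{P}_{\mathrm{data}}}
\newcommand{\bydef}{\stackrel{\bigtriangleup}{=}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Model Mismatch Forces Mode Collapse\\ at the Global Optimum of Restricted $f$-GANs}
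\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial networks often produce far less variety than their training data contain. This mode collapse is usually blamed on optimization, or on a discriminator too weak to notice it. In this work, we show that under model mismatch the objective itself can force it, even when the discriminator has infinitely many features and the game is solved exactly.

Specifically, we study restricted $f$-GANs whose discriminators form a ball in a smooth Hilbert space, such as that of a Gaussian kernel or of an infinitely wide GELU network with a trained output layer. The generator class may be non-convex, but must be able to reweight its outputs. If the data in $\bbR^d$ extend around the range of the generators by any fixed margin, then with high probability every global optimum on $n$ samples is supported on $O((\log n)^d)$ points. This order is sharp, and a $\mathrm{polylog}(n)/n$ fraction of stray data suffices to bring the optimum down from $n$ points to $\Theta((\log n)^d)$. For analytic networks trained in all layers, we show that any positive optimal loss $\Delta$ makes every optimum singular, with holes of radius $\Omega(1/\log(1/\Delta))$ throughout the domain.
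\end{abstract}

\section{Introduction}

A generative adversarial network (GAN)~\cite{Goo14} fits a distribution by training a generator against a discriminator. Both players come from restricted classes, and the generator can rarely produce the data distribution exactly. Liu and Chaudhuri~\cite{LC18} asked what the GAN solution looks like under such {\em model mismatch}. They proved a duality theorem that writes the objective of a restricted $f$-GAN as a blend of a likelihood term and a moment matching term.

Their theorem describes the objective, and leaves the shape of its minimizer open. The best known empirical fact about this shape is {\em mode collapse}: trained generators behave as if they had small support~\cite{ARZ18}. Arora et al.~\cite{Aro17} showed that a discriminator of limited capacity tolerates collapse, in the sense that some distributions of small support are nearly optimal. One could still hope that a richer discriminator and a better optimizer would recover a diverse solution.

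In this paper, we show that for smooth discriminators this hope fails. Suppose the generator can change the probabilities of its outputs, and the data spill slightly beyond the region it can reach. Then with high probability {\em every global optimum} on $n$ samples is supported on $O((\log n)^d)$ points. The bound does not depend on the divergence, on the norm bound of the discriminator, or on the complexity of the generator class, and its order cannot be improved.

It follows that a very small mismatch can destroy the fit even where the model is correct. A generator that can produce every distribution on a cube keeps all $n$ samples when the data lie in the cube. Once polylogarithmically many samples fall just outside, it keeps only $\Theta((\log n)^d)$ points. Similarly, when the data are a noisy version of the uniform distribution on a sphere and the generator is confined to that sphere, a GAN with a Gaussian kernel needs $e^{\Omega(1/\varepsilon)}$ samples to get within Wasserstein distance $\varepsilon$ of its own population solution. Lipschitz discriminators show neither effect.

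\section{Preliminaries}

We observe $n$ independent samples from a distribution $\pdata$ on $\bbR^d$, with empirical distribution $\hatpdata$. The generator class $\calQ$ is a non-empty set of Borel probability measures on a compact set $M\subset\bbR^d$, and $\barQ$ is its weak closure. We write $\nu(h)$ for $\int h\,d\nu$, and $W_1$ for the Wasserstein distance.

\subsection{\texorpdfstring{Restricted $f$-GANs}{Restricted f-GANs}}

Throughout, $f:\bbR\to(-\infty,\infty]$ is convex and lower semi-continuous, $f(1)=0$, $f=\infty$ on $(-\infty,0)$, and $f$ is finite and strictly convex near $1$. This covers the KL, reverse KL, Jensen--Shannon, Hellinger and $\chi^2$ divergences. The conjugate of $f$ satisfies $f^*(t)\geq t$. For a discriminator class $H$, the {\em restricted $f$-divergence}~\cite{NCT16,LC18} is
\begin{align}
D_{f,H}(P||Q)\bydef\sup_{h\in H}\,P(h)-Q(f^*\circ h).\label{eq:div}
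\end{align}

\begin{definition}[solution]
A solution for the target $P$ is a weak limit of a sequence $Q_j\in\calQ$ such that $D_{f,H}(P||Q_j)\to\inf_{Q\in\calQ}D_{f,H}(P||Q)$.
\end{definition}

Solutions exist by compactness, and every exact minimizer is a solution. Unless we say otherwise, the target is $\hatpdata$. Our starting point is the following result.

\begin{theorem}[\cite{LC18}, Corollary 4]\label{thm:lc}
If $H$ is a convex set of bounded measurable functions that is closed under adding constants, then
\[
D_{f,H}(P||Q)=\inf_{P'\ll Q}\Big\{\bar D_f(P'||Q)+\sup_{h\in H}\big(P(h)-P'(h)\big)\Big\}.
\]
Here $P'$ ranges over finitely additive probability measures, and $\bar D_f$ is \eqref{eq:div} with the supremum taken over all bounded measurable functions.
\end{theorem}

\subsection{Reweightable Generators}

\begin{definition}[reweightable]
$\calQ$ is reweightable if $\phi Q\in\barQ$ for every $Q\in\calQ$ and every positive continuous $\phi$ on $M$ with $Q(\phi)=1$.
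\end{definition}

Such a class restricts which outputs can be produced together, but not how often each is produced. For example, take any family of continuous decoders $g:[0,1]^k\to M$ and any weakly dense family of latent distributions $\pi$, such as the outputs of a mapping network of unrestricted size. The distributions $g_\#\pi$ form a reweightable class, because $\phi\cdot g_\#\pi=g_\#((\phi\circ g)\pi)$. This class is usually not convex.

\subsection{Smooth Discriminators}

For a power series $h=\sum_\alpha h_\alpha x^\alpha$ and $r\geq1$, let $|h|_r\bydef\sum_\alpha|h_\alpha|r^{|\alpha|}$.

\begin{definition}[smooth]\label{def:smooth}
A Hilbert space $\calH$ of real entire functions on $\bbR^d$ is smooth if there are $\beta,C>0$ such that:
\begin{itemize}
\item[(S1)] $|h_\alpha|\leq C^{|\alpha|+1}(|\alpha|!)^{-\beta}\norm{h}$ for all $h\in\calH$ and all $\alpha$;
\item[(S2)] for every $r\geq1$ and $\delta>0$, if $\ell$ is large enough and $|\alpha|\leq\ell$, then some $h\in\calH$ has $\norm{h}\leq\ell^{(\beta+\delta)\ell}$ and $|h-x^\alpha|_r\leq r^{-\ell}$.
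\end{itemize}
\end{definition}

Informally, the discriminator can test every moment, and testing a moment of degree $\ell$ costs a norm of about $\ell^{\beta\ell}$. By (S2), $\calH$ distinguishes any two compactly supported distributions.

\begin{fact}\label{fact:examples}
The following spaces are smooth.
\begin{itemize}
\item[(a)] The reproducing kernel Hilbert space of a Gaussian kernel, or of a finite sum of Gaussian kernels of different bandwidths.
\item[(b)] The networks $h(x)=\int_{[-1,1]^{d+1}}a(\theta)\,\sigma(\theta\cdot(x,1))\,d\theta$, normed by the least $\norm{a}_{L^2}$ representing $h$, when $\sigma$ is GELU, $\mathrm{erf}$, $\sin$ or $\cos$.
\end{itemize}
\end{fact}

Except in Section~\ref{sec:deep}, the discriminator class is $H=\{h+b:\norm{h}\leq R,\ b\in\bbR\}$ for a smooth $\calH$ and some $0<R<\infty$. This is the linear $f$-GAN of~\cite{LBC17,LC18}, with an orthonormal basis of $\calH$ as its features.

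\section{Main Result}

We first give the general bound, and then examine its sharpness and its consequences.

\subsection{General Result}

\begin{theorem}\label{thm:main}
Let $\calH$ be smooth and let $O$ be a bounded connected open set containing $M$. There is a constant $C$, depending only on $\calH$, $M$ and $O$, for which the following holds. Suppose $n\geq C$, $\calQ$ is reweightable, and
\begin{align}
\pdata(E)\geq\frac{(\log n)^C}{n}\vol(E)\qquad\text{for every Borel set }E\subseteq O.\label{eq:spill}
\end{align}
Then with probability at least $1-1/n$, for all $f$ and $R$, every solution $Q^*$ satisfies
\[
|\supp Q^*|\leq C(\log n)^d.
\]
\end{theorem}

Condition \eqref{eq:spill} is the model mismatch. For large $n$ it holds whenever $\pdata$ has a density that is continuous and positive near a connected $M$. In particular it holds for any distribution perturbed by Gaussian noise, however small.

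\begin{remark}
The proof uses the randomness of only $\mathrm{polylog}(n)$ samples. The rest of the target can be any compactly supported measure fixed in advance, including a continuous one. Thus the collapse is not inherited from the discreteness of the training set.
\end{remark}

The proof compares two estimates of how the solution responds to the data. If the solution has many support points, then reweighting lets it follow the data in many directions, and the optimal value must bend in each of them. On the other hand, a polynomial that is bounded on a neighbourhood of $M$ is exponentially close, on $M$, to a polynomial of lower degree. Data in the margin can therefore move the moments of high degree exponentially further than the generator can. Integration by parts shows that the solution rarely responds in those directions, which leaves only the moments of degree $O(\log n)$.

\subsection{Sharpness and the Effect of a Small Mismatch}

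Let $U_a$ be the uniform distribution on $[-a,a]^d$.

\begin{theorem}\label{thm:sharp}
Let $\calH$ be smooth and $a>1$. Let $\calQ$ consist of all distributions on $M=[-1,1]^d$, and let $\pdata=(1-\epsilon)U_1+\epsilon U_a$. If $\epsilon=0$, the only solution is $\hatpdata$. There are $c,C>0$ such that if $n\geq C$ and $(\log n)^C/n\leq\epsilon\leq n^{-1/2}$, then with probability at least $1-2/n$ every solution satisfies
\[
c(\log n)^d\leq|\supp Q^*|\leq C(\log n)^d\qquad\text{and}\qquad W_1(Q^*,\pdata)\geq\frac{c}{\log n}.
\]
\end{theorem}

The class $\calQ$ contains $U_1$, which is within $O(\epsilon)$ of $\pdata$. The GAN thus turns a mismatch of nearly $1/n$ into an error of at least $c/\log n$. For comparison, let $H$ be the set of $1$-Lipschitz functions. The proof of Lemma~\ref{lem:reduce} then shows that solutions minimize $W_1(\hatpdata,Q)$, so they move each sample to the nearest point of $M$. Table~\ref{table:cmp} compares the two cases.

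\begin{table}[ht]
\caption{Number of support points of the solution in the setting of Theorem~\ref{thm:sharp}}
\label{table:cmp}
\vspace{1em}
\centering
\begin{tabular}{c|c|c}
 & Lipschitz discriminators & Smooth discriminators\\ \hline
\rule{0pt}{3ex}$\epsilon=0$ & $n$ & $n$\\
\rule{0pt}{3ex}$(\log n)^C/n\leq\epsilon\leq n^{-1/2}$ & $(1-o(1))\,n$ & $\Theta((\log n)^d)$
\end{tabular}
\end{table}

\subsection{Implication for Gaussian Kernel Discriminators}

For the Gaussian kernel, the exponent adapts to the dimension of the generator's range.

\begin{theorem}\label{thm:gauss}
Let $\calH$ be the space of the kernel $e^{-|x-y|^2/2}$.
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-1/n$, every solution $Q^*$ and every set $V\subseteq\bbR^d$ satisfy
\[
|V\cap\supp Q^*|\leq1+\dim\{p|_V:\ p\text{ is a polynomial of degree at most }C\log n\}.
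\]
\item[(b)] Let $d\geq2$, let $\calQ$ consist of all distributions on the unit sphere, and let $U$ be the uniform one. Let $\pdata$ be the convolution of $U$ with the uniform distribution on a centered ball of any fixed positive radius. For the target $\pdata$, the only solution is $U$. For the target $\hatpdata$ and large $n$, with probability at least $1-2/n$, every solution has $\Theta((\log n)^{d-1})$ support points and satisfies $W_1(Q^*,U)\geq c/\log n$.
\end{itemize}
\end{theorem}

By (a), a $k$-dimensional affine subspace carries $O((\log n)^k)$ support points. This applies to each linear piece of a trained ReLU decoder with latent dimension $k$. Part (b) shows that (a) is sharp, and gives the exponential sample requirement mentioned in the introduction.

\begin{remark}\label{rem:inside}
Condition \eqref{eq:spill} cannot be weakened to $\pdata\notin\barQ$. In (b), if $\pdata$ is instead uniform on the centered ball of radius $1/2$, then with probability $1-O(n^{-1/2})$ the solution has a positive density on the sphere.
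\end{remark}

\subsection{Discriminators Trained in All Layers}\label{sec:deep}

A weaker form of collapse needs neither a Hilbert structure nor random data.

\begin{theorem}\label{thm:deep}
Let $B$ be a closed cube containing $M$ and the support of the target $P$, and let $W\subseteq\bbC^d$ be an open neighbourhood of $B$. Let $H$ be any class of measurable functions such that each $h\in H$ is bounded by $A$ on $B$, and $f^*\circ h$ extends from $B$ to a holomorphic function bounded by $A$ on $W$. Suppose $\calQ$ is reweightable and
\[
\Delta\bydef\inf_{Q\in\calQ}D_{f,H}(P||Q)>0.
\]
Then the support of every solution has Lebesgue measure zero. Moreover, every cube $I\subseteq B$ contains a ball of radius $c/\log(2+1/\Delta)$ that is disjoint from this support, where $c>0$ depends only on $A,B,W$ and $I$.
\end{theorem}

This covers the KL-GAN and the standard GAN with a network of any fixed architecture, real-analytic activations and clipped weights. In this generality the support need not be finite. For instance, take $f(t)=t\log t$, $H=\{|x|^2\}$, $P(|x|^2)>1$, and let $\calQ$ consist of all distributions on the unit ball. Then every distribution on the unit sphere is a solution.

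\section{Related Work}

The work closest in aim is~\cite{LC18}, which extends the moment matching results of~\cite{LBC17} to model mismatch. Related dualities appear in~\cite{FT18,Bir22}. We use Theorem~\ref{thm:lc} to reduce every linear $f$-GAN with a reweightable generator to minimization of the maximum mean discrepancy, the objective of~\cite{DRG15,LSZ15}. Our results therefore apply to that objective too.

On mode collapse, \cite{Aro17} proves that near-optimal generators of small support exist, with a size that grows with the number of discriminator parameters. We bound the support of all optimal generators, for discriminators with infinitely many parameters. \cite{LF23} studies how the choice of divergence makes a generator seek modes. \cite{LKS26} counts zeros of the kernel discriminator to show that, with enough freely placed weighted particles, local minima of the maximum mean discrepancy are close to the target.

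The closest mathematical results concern self-regularization of the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu~\cite{PW20} prove that in one dimension it has $O(\log n)$ atoms. Polyanskiy and Sellke~\cite{PS25} use the randomness of the data to prove generic properties of this estimator, and show that in higher dimensions the range of the data does not bound the number of atoms. In every dimension, Jiang~\cite{Jia26} obtains polylogarithmic support after randomly reweighting the likelihood, and Han, Shen and Wu~\cite{HSW26} establish self-regularization of the estimator itself. These works maximize a concave likelihood over a convex set, and the sparse object is a latent mixing distribution whose fitted density remains accurate. In our problem the class may be non-convex, the generated distribution itself collapses, and the collapse can be absent without mismatch. Lemma~\ref{lem:gap}, which extracts the effect from an arbitrarily thin margin, addresses this last difference.

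Two ideas in our proofs are classical. Bounding the dimension of the face containing a projection through integration by parts goes back to the degrees of freedom calculations of~\cite{Ste81,MW00}. Confining an optimal measure to the zero set of an analytic dual function, as in Theorem~\ref{thm:deep}, is familiar from game theory~\cite{Kar59}, channel capacity~\cite{Smi71} and energy minimization~\cite{Bil21}.

\section{Conclusion}

We have described the optimal generator of a smooth linear $f$-GAN when the generator can reweight its outputs and the data surround its range. It is supported on $O((\log n)^d)$ points, and this order is attained. In this setting, more accurate optimization drives the generator towards collapse.

Our bounds are asymptotic in $n$ for fixed $d$, and they do not say how quickly training approaches the optimum. It remains open whether the support bound extends to kernels with a finite radius of analyticity, and which fully trained architectures satisfy it.

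\appendix

\section{Preliminaries for the Proofs}

Constants $c,C>0$ may change from line to line, and never depend on $n$, $\ell$ or $\calQ$. We write $T_\ell h$ for the Taylor polynomial of degree $\ell$ at the origin, $\osc_E h$ for $\sup_Eh-\inf_Eh$, and $\norm{\rho}_1$ for the total variation norm of a signed measure. Cubes are closed, axis-parallel and have non-empty interior.

\begin{fact}\label{fact:poly}
Let $K$ be a finite union of cubes and $\kappa$ the uniform distribution on $K$. There is $C$ such that every polynomial $p$ of degree at most $\ell$, where $\ell\geq2$, satisfies
\[
\norm{p}_{C^2(K)}\leq\ell^C\norm{p}_{L^2(\kappa)}\qquad\text{and}\qquad|p|_r\leq(Cr)^\ell\norm{p}_{L^2(\kappa)}\quad(r\geq1).
\]
\end{fact}
\begin{proof}
On each cube, expand $p$ in orthonormal product Legendre polynomials. There are at most $(\ell+1)^d$ terms. Each has $C^2$ norm polynomial in $\ell$ by Markov's inequality, and coefficients at most exponential in $\ell$.
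\end{proof}

\begin{fact}\label{fact:approx}
Let $\calH$ be smooth and fix $r,A\geq1$. As $\ell\to\infty$, uniformly in $h$ and $q$:
\begin{itemize}
\item[(a)] every $h\in\calH$ satisfies $|h-T_\ell h|_r\leq\ell^{-(\beta-o(1))\ell}\norm{h}$;
\item[(b)] for every polynomial $q$ of degree at most $\ell$ with $|q|_1\leq A^\ell$, some $h\in\calH$ has $|h-q|_r\leq A^{-\ell}$ and $\norm{h}\leq\ell^{(\beta+o(1))\ell}$.
\end{itemize}
The same holds with $|\cdot|_r$ replaced by the $C^2$ norm on a fixed bounded set.
\end{fact}
\begin{proof}
For (a), sum (S1) over $|\alpha|>\ell$. For (b), apply (S2) to each monomial, with radius $\max(r,A^2)$. The $C^2$ norm on a bounded set is dominated by $|\cdot|_r$ for large $r$.
\end{proof}

For a compactly supported signed measure $\nu$, define $\Phi(\nu)\in\calH$ by $\ip{\Phi(\nu),h}=\nu(h)$. By (S1), $x\mapsto\Phi(\delta_x)$ is an everywhere convergent power series with coefficients in $\calH$. Hence it is smooth, and weak convergence of probability measures on a compact set implies norm convergence of their images under $\Phi$. By (S2), $\Phi$ is injective.

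\begin{fact}\label{fact:reweight}
If $\calQ$ is reweightable and $Q\in\barQ$, then $\barQ$ contains every probability measure on $\supp Q$.
\end{fact}
\begin{proof}
If $Q_j\to Q$ and $\phi$ is positive and continuous, then $\phi Q_j/Q_j(\phi)\to\phi Q/Q(\phi)$. So $\barQ$ contains the convex set of all such reweightings of $Q$. The closure of this set contains $\delta_y$ for every $y\in\supp Q$.
\end{proof}

\begin{lemma}\label{lem:reduce}
If $\calQ$ is reweightable and $P$ is compactly supported, then every solution for $P$ minimizes $\norm{\Phi(P)-\Phi(Q)}$ over $Q\in\barQ$.
\end{lemma}
\begin{proof}
We work on a compact set containing $M$ and $\supp P$. Let $\delta_*$ be the minimum. Since $f^*(t)\geq t$, we have $\inf_{\calQ}D_{f,H}(P||\cdot)\leq R\delta_*$. Let $Q_j\to Q^*$ be a minimizing sequence. Theorem~\ref{thm:lc} gives $P'_j\ll Q_j$ with
\[
\bar D_f(P'_j||Q_j)+R\norm{\Phi(P)-\Phi(P'_j)}\leq R\delta_*+o(1).
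\]
On continuous functions, $P'_j$ agrees with a Borel probability measure on $\supp Q_j$, which lies in $\barQ$ by Fact~\ref{fact:reweight}. So the second term is at least $R\delta_*$. As $\bar D_f\geq0$, the first term tends to $0$ and the second to $R\delta_*$.

Take $b\in\partial f(1)$. Strict convexity near $1$ gives $f^*(b+t)=b+t+o(t)$ as $t\to0$. Testing $\bar D_f$ with $b+tg$, for a continuous $g$, yields
\[
t\,(P'_j-Q_j)(g)\leq\bar D_f(P'_j||Q_j)+o(t),
\]
where the last term does not depend on $j$. Let $j\to\infty$, and then let $t\to0$ from either side. This shows that $P'_j(g)\to Q^*(g)$, so $\norm{\Phi(P)-\Phi(Q^*)}=\delta_*$.
\end{proof}

\begin{theorem}[Alexandrov; \cite{EG15}, Sections 6.3--6.4]\label{thm:alex}
Suppose $F+C|\cdot|^2$ is convex on an open Euclidean ball. Then $F$ is locally Lipschitz and has a second order Taylor expansion at almost every point, with Hessian $\nabla^2F$. The distributional Hessian of $F$ is the sum of the locally integrable function $\nabla^2F$ and a positive semi-definite singular measure.
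\end{theorem}

\begin{proof}[Proof of Fact~\ref{fact:examples}]
(a) For bandwidth one, the functions $\varphi_\alpha=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis~\cite{SHS06}. Hence $|h(z)|\leq\norm{h}e^{|z|^2}$ on $\bbC^d$, and Cauchy's estimate with radius $\sqrt{|\alpha|}$ gives (S1) with $\beta=1/2$. For (S2), take
\[
h=x^\alpha e^{-|x|^2/2}\sum_{j\leq\delta\ell/2}\frac{(|x|^2/2)^j}{j!}.
\]
Then $\norm{h}\leq e^{d/2}\sqrt{\lfloor(1+\delta)\ell\rfloor!}$ and $|h-x^\alpha|_r\leq r^\ell e^{dr^2/2}\sum_{j>\delta\ell/2}(dr^2/2)^j/j!$, which suffice for large $\ell$. Rescaling $x$ preserves both conditions. So does adding such kernels, because the norm of the sum space is given by $\norm{h}^2=\min\{\sum_i\norm{h_i}_i^2:h=\sum_ih_i\}$.

(b) The Taylor coefficients of these activations satisfy $|\sigma_j|\leq C^{j+1}(j!)^{-\beta}$ and $\max(|\sigma_j|,|\sigma_{j+1}|)\geq C^{-j-1}(j!)^{-\beta}$. Here $\beta=1/2$ for GELU and $\mathrm{erf}$, and $\beta=1$ for $\sin$ and $\cos$. The bound $|h_\alpha|\leq C\norm{a}_{L^2}\sum_{j\geq|\alpha|}|\sigma_j|(d+1)^j$ gives (S1).

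For (S2), choose $j\in\{\ell,\ell+1\}$ with the larger $|\sigma_j|$, and put $\gamma=(\alpha,j-|\alpha|)$. On polynomials in $\theta$ of degree at most $2\ell$, consider the functional that returns the coefficient of $\theta^\gamma$ divided by $\sigma_j\binom{j}{\gamma}$. Let $a$ be its $L^2$ representer. By Fact~\ref{fact:poly}, $\norm{a}_{L^2}\leq C^\ell(\ell!)^\beta$. The terms of $\sigma$ of degree at most $2\ell$ contribute exactly $x^\alpha$ to $h$. Thus $|h-x^\alpha|_r\leq C\norm{a}_{L^2}\sum_{i>2\ell}|\sigma_i|(dr+1)^i\leq r^{-\ell}$ for large $\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Since $O$ is open and connected, it contains a connected finite union $K$ of grid cubes with $M$ in its interior. Fix $s>1$ such that $\tau M\subseteq K$ for all $\tau\in[1,s]$. Let $\kappa$ be uniform on $K$, and let $\norm{g}_K\bydef\norm{g-\kappa(g)}_{L^2(\kappa)}$.

By Fact~\ref{fact:approx}(a), the quadratic form $\norm{\cdot}_K^2$ is compact on $\calH$. It is therefore diagonal in an orthonormal basis $(\psi_j)$ of $\calH$, and we put $t_j\bydef\norm{\psi_j}_K$. For large $\ell$ we have $\norm{h}_K\leq e^{-\ell}\norm{h}$ whenever $T_\ell h=0$, so
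\begin{align}
\#\{j:t_j>e^{-\ell}\}\leq\binom{\ell+d}{d}.\label{eq:count}
\end{align}

We need three lemmas. The first uses the margin between $M$ and $K$.

\begin{lemma}\label{lem:gap}
There is $c_0\in(0,1]$ such that the following holds for all large $\ell$. If $(\ell+1)^{-\beta(\ell+1)}<t_j\leq\ell^{-\beta\ell}$, then there is a signed measure $\rho$ on $K$ with $\rho(1)=0$ such that $v=\Phi(\rho)$ satisfies
\[
\norm{v-\psi_j}\leq e^{-\ell},\qquad\norm{\rho}_1\leq2/t_j,\qquad\osc_Mv\leq e^{-c_0\ell}\,t_j.
\]
\end{lemma}
\begin{proof}
Write $t=t_j$, $\ell_+=\lceil(1+\delta)\ell\rceil$ and $\ell_-=\lfloor(1-\delta)\ell\rfloor$. The number $\delta\in(0,1/4]$ is chosen below and depends only on $s$.

\paragraph{Step 1: truncation.} If $\norm{g}\leq1/t$, then Fact~\ref{fact:approx}(a) gives $\sup_K|g-T_{\ell_+}g|\leq\ell^{-(\beta\delta-o(1))\ell}\leq e^{-\ell}$. Applying Fact~\ref{fact:poly} to $T_{\ell_+}g-\kappa(g)$, we obtain
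\begin{align}
\osc_Kg\leq\ell^C(\norm{g}_K+e^{-\ell})\qquad\text{whenever }\norm{g}\leq1/t.\label{eq:osc}
\end{align}
Let $p=T_{\ell_+}(\psi_j/t)-\kappa(\psi_j/t)$. Then $\osc_K(\psi_j/t-p)\leq2e^{-\ell}$ and $\norm{p}_{L^2(\kappa)}\leq2$. Hence $\sup_K|p|\leq\ell^C$ and $|p|_1\leq C^\ell$.

\paragraph{Step 2: lowering the degree on $M$.} Let $k=\ell_+-\ell_-\leq3\delta\ell$ and $s_0=(1+s)/2$. Take equally spaced nodes $s_0=\tau_0<\dots<\tau_k=s$, and let $b_i$ be the value at $1$ of the $i$-th Lagrange basis polynomial. Then $\sum_ib_i\tau_i^u=1$ for all integers $0\leq u\leq k$, and
\[
\sum_i|b_i|\leq\sum_i\frac{(2k)^k}{i!\,(k-i)!}\leq(4e)^k.
\]
Put $a_i=b_i\tau_i^{-\ell_-}$, so that $\sum_ia_i\tau_i^u=1$ for $\ell_-\leq u\leq\ell_+$. If $\delta$ is small enough, then
\[
\sum_i|a_i|\leq(4e)^{3\delta\ell}s_0^{-\ell/2}\leq e^{-2c_0\ell}
\]
for some $c_0\in(0,1/2]$. The polynomial
\[
q(x)\bydef p(x)-\sum_ia_i\,p(\tau_ix)
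\]
has degree less than $\ell_-$, because its higher homogeneous parts cancel. Also $|q|_1\leq C^\ell$. Since $\tau_iM\subseteq K$, we have $\sup_M|p-q|\leq\ell^Ce^{-2c_0\ell}$.

\paragraph{Step 3: returning to $\calH$.} By Fact~\ref{fact:approx}(b) in degree $\ell_-$, there is $h\in\calH$ with $\sup_K|h-q|\leq e^{-\ell}$ and
\[
\norm{h}\leq\ell^{(\beta(1-\delta)+o(1))\ell}\leq e^{-\ell}/t.
\]
Let $h'$ be the orthogonal projection of $h$ onto the span of $\{\psi_i:t_i\geq t\}$. Then $\norm{h-h'}_K\leq t\norm{h}\leq e^{-\ell}$, so \eqref{eq:osc} gives $\osc_K(h-h')\leq2\ell^Ce^{-\ell}$. Define $v=\psi_j-th'$. Then $\norm{v-\psi_j}\leq e^{-\ell}$, and the decomposition
\[
v/t=(\psi_j/t-p)+(p-q)+(q-h)+(h-h')
\]
gives $\osc_Mv\leq e^{-c_0\ell}t$ for large $\ell$.

Finally, write $v=\sum_{t_i\geq t}v_i\psi_i$. Let $g=\sum_{t_i\geq t}v_it_i^{-2}\psi_i$ and $\rho=(g-\kappa(g))\kappa$. Then $\rho(\psi_i)=\ip{v,\psi_i}$ for every $i$, so $\Phi(\rho)=v$. Moreover $\norm{\rho}_1\leq\norm{g}_K\leq\norm{v}/t\leq2/t$.
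\end{proof}

The second lemma says that a measure with few atoms cannot hide in the far end of the spectrum, however close together its atoms are.

\begin{lemma}\label{lem:atoms}
Let $N$ be large, and let $\nu$ be a signed measure on at most $N$ points of $M$ with $\nu(1)=0$. If $\norm{g}\leq1$ and $\norm{g}_K\leq e^{-N^3}$, then $|\nu(g)|\leq\frac12\norm{\Phi(\nu)}$.
\end{lemma}
\begin{proof}
Let $M\subseteq[-a,a]^d$ with $a\geq1$, and put $r=1+2a$. Take any $z_1,\dots,z_N\in[-a,a]$. By Newton's interpolation formula, the remainder of $z^j$ modulo $\prod_i(z-z_i)$ is $\sum_{k\leq\min(j,N-1)}c_k\prod_{i\leq k}(z-z_i)$, where the divided differences satisfy $|c_k|\leq\binom jka^{j-k}$. The absolute coefficients of the remainder therefore sum to at most $\sum_k\binom jka^{j-k}(1+a)^k=r^j$.

Apply this in each coordinate, with the coordinates of the atoms as nodes. With $\omega=\max_{|\alpha|\leq dN}|\nu(x^\alpha)|$, we get $|\nu(x^\alpha)|\leq\omega r^{|\alpha|}$ for all $\alpha$. Hence
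\begin{align}
|\nu(h)|\leq\omega\,|h|_r\qquad\text{for every entire function }h.\label{eq:newton}
\end{align}
Now apply (S2), with $\ell=dN$ and $\delta=1$, to the monomial attaining $\omega$. By \eqref{eq:newton}, the resulting $h$ has $|\nu(h)|\geq\omega/2$. So $\omega\leq2\norm{h}\norm{\Phi(\nu)}\leq e^{N^2}\norm{\Phi(\nu)}$.

Next let $\ell=N^2$ and $\eta=\ell^{-\beta\ell/2}$. Facts~\ref{fact:approx}(a) and~\ref{fact:poly}, the latter applied to $T_\ell g-\kappa(g)$, give
\[
|g-\kappa(g)|_r\leq(Cr)^\ell(e^{-N^3}+\eta)+\eta\leq\tfrac12e^{-N^2}.
\]
Since $\nu(g)=\nu(g-\kappa(g))$, the claim follows from \eqref{eq:newton}.
\end{proof}

From now on $n$ is large, and
\[
N=\lceil(\log n)^{d+1}\rceil,\qquad\Lambda=N^4,\qquad m=\Lambda^{C_0},
\]
where $C_0$ is a large integer depending only on $K$. All three numbers are polylogarithmic in $n$. Fix a compactly supported non-negative measure $P_0$ of mass $1-m/n$. For $X=(X_1,\dots,X_m)\sim\kappa^m$, let $P_X=P_0+\frac1n\sum_i\delta_{X_i}$. Let $\calS(X)$ be the non-empty set of minimizers of $\norm{\Phi(P_X)-\Phi(Q)}$ over $\barQ$.

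For $Q\in\barQ$, let $\Pi_Q$ be the orthogonal projection onto the closure of
\[
\{\Phi(\phi Q):\phi\in C(M),\ Q(\phi)=0\}.
\]
Its range contains $\Phi(\delta_y-\delta_{y'})$ for all $y,y'\in\supp Q$, because both point masses are weak limits of reweightings of $Q$.

\begin{lemma}\label{lem:response}
There is a set $G\subseteq K^m$ of probability at least $1-2n^{-2}$ with the following property. Let $\rho$ be a signed measure on $K$ with $\rho(1)=0$, and let $v=\Phi(\rho)$. Then there is a random variable $Z(X)\geq0$ such that $\norm{\Pi_Qv}^2\leq Z(X)$ for almost every $X\in G$ and all $Q\in\calS(X)$, and
\[
\bbE Z\leq n^{12}\big(\norm{\rho}_1\osc_Mv+e^{-\Lambda}\norm{\rho}_1^2\big).
\]
\end{lemma}
\begin{proof}
By homogeneity we may assume $\norm{\rho}_1=1$.

\paragraph{Step 1: a cutoff.} Consider the polynomials $p$ of degree at most $\Lambda$ with $\kappa(p)=0$. Let $(p_a)$ be a basis that is orthonormal for the inner product $\kappa(\nabla p\cdot\nabla q)$. It has at most $\Lambda^C$ elements. Fact~\ref{fact:poly} applied to the partial derivatives, together with the connectedness of $K$, gives $\norm{p_a}_{C^2(K)}\leq\Lambda^C$. Define
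\[
\Gamma_{ab}(X)=\frac1m\sum_i\nabla p_a(X_i)\cdot\nabla p_b(X_i).
\]
Then $\bbE\Gamma=I$. If $C_0$ is large, Hoeffding's inequality and a union bound show that the Frobenius norm $\norm{\Gamma-I}_F$ is at most $1/4$ with probability at least $1-n^{-2}$.

Choose a smooth $\chi_0:\bbR\to[0,1]$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/4,\infty)$. Choose a smooth $\zeta:\bbR^d\to[0,1]$, compactly supported in the interior of $K$, with $\kappa(\{\zeta\neq1\})\leq n^{-3}$ and $|\nabla\zeta|\leq Cn^3$. Put
\[
\chi(X)=\chi_0(\norm{\Gamma-I}_F^2)\prod_i\zeta(X_i),\qquad G=\{\chi=1\}.
\]
Then $G$ has probability at least $1-2n^{-2}$, and $|\nabla\chi|\leq n^4$.

\paragraph{Step 2: moving the samples so as to imitate $\rho$.} Wherever $\Gamma$ is invertible, define a vector field $w=(w_1,\dots,w_m)$ by
\[
w_i(X)=\frac nm\sum_{a,b}(\Gamma^{-1})_{ab}\,\rho(p_b)\,\nabla p_a(X_i).
\]
On $\supp\chi$ we have $\norm{\Gamma^{-1}}\leq2$, so $w$ and its Jacobian have norm at most $n\Lambda^C\leq n^2$. Hence $|\dv(\chi w)|\leq n^7$.

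Let $J$ be the derivative of $X\mapsto\Phi(P_X)$, let $u=Jw\in\calH$, and write $\partial_w$ for differentiation along $w$. For $h\in\calH$,
\[
\ip{u-v,h}=\frac1n\sum_iw_i(X)\cdot\nabla h(X_i)-\rho(h).
\]
By the choice of $w$, and because $\rho(1)=0$, the right side vanishes identically in $X$ when $h$ is a polynomial of degree at most $\Lambda$. We may therefore replace $h$ by $h-T_\Lambda h$, both in this expression and in its derivative along $w$. Since $\norm{h-T_\Lambda h}_{C^2(K)}\leq e^{-\Lambda}\norm{h}$, on $\supp\chi$ we have
\begin{align}
\norm{u-v}\leq n^3e^{-\Lambda},\qquad\norm{\partial_wu}\leq n^5e^{-\Lambda}.\label{eq:imitate}
\end{align}

\paragraph{Step 3: curvature of the optimal value.} Let
\[
F(X)=\max_{Q\in\barQ}\ \ip{\Phi(P_X),\Phi(Q)}-\tfrac12\norm{\Phi(Q)}^2.
\]
The set of maximizers is $\calS(X)$. The functions under the maximum have uniformly bounded second derivatives on a ball containing $K^m$, so Theorem~\ref{thm:alex} applies to $F$. No convexity of $\barQ$ is needed here.

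Fix $X\in\supp\chi$ at which $F$ has a second order expansion. Fix $Q\in\calS(X)$, a vector $\xi\in\bbR^{md}$, and $z=\Phi(\phi Q)$ with $\phi\in C(M)$ and $Q(\phi)=0$. For small $|\varepsilon|$, the measure $(1+\varepsilon\phi)Q$ lies in $\barQ$. Therefore
\[
F(X+\varepsilon\xi)\geq\ip{\Phi(P_{X+\varepsilon\xi}),\Phi(Q)+\varepsilon z}-\tfrac12\norm{\Phi(Q)+\varepsilon z}^2,
\]
with equality at $\varepsilon=0$. The first order terms must agree, and taking $z=0$ gives $\xi\cdot\nabla F=Q(J\xi)$.

Now take $\xi=w(X)$. The second derivative of $\Phi(P_{X+\varepsilon\xi})$ at $\varepsilon=0$ is $\partial_wu-J\partial_ww$. Comparing second order terms,
\[
w^\intercal\nabla^2F\,w\geq Q(\partial_wu-J\partial_ww)+2\ip{u,z}-\norm{z}^2.
\]
Taking the supremum over $z$, we conclude that
\begin{align}
w^\intercal\nabla^2F\,w+\partial_ww\cdot\nabla F\geq Q(\partial_wu)+\norm{\Pi_Qu}^2,\qquad w\cdot\nabla F=Q(u).\label{eq:curv}
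\end{align}

\paragraph{Step 4: integration by parts.} Let $b$ be the value of $v$ at some point of $M$, and define
\[
S=\chi\big(w^\intercal\nabla^2F\,w+\partial_ww\cdot\nabla F\big)+\dv(\chi w)\,(w\cdot\nabla F-b),
\]
with $S=0$ outside $\supp\chi$. The matrix field $\chi ww^\intercal$ is smooth, positive semi-definite and compactly supported in the interior of $K^m$. By Theorem~\ref{thm:alex},
\[
\int\chi\,w^\intercal\nabla^2F\,w\,dX\leq-\int\big(\dv(\chi w)\,w+\chi\,\partial_ww\big)\cdot\nabla F\,dX.
\]
Since $\int\dv(\chi w)\,dX=0$, this says that $\bbE S\leq0$. For almost every $X$ and every $Q\in\calS(X)$,
\begin{align*}
\chi\norm{\Pi_Qu}^2\stackrel{(a)}{\leq}S-\chi\,Q(\partial_wu)-\dv(\chi w)\,(Q(u)-b)\stackrel{(b)}{\leq}S+n^{11}(\osc_Mv+e^{-\Lambda}).
\end{align*}
Here (a) is \eqref{eq:curv}, and (b) uses \eqref{eq:imitate}, $\norm{\Phi(Q)}\leq C$ and $|Q(v)-b|\leq\osc_Mv$. Using \eqref{eq:imitate} once more,
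\[
\chi\norm{\Pi_Qv}^2\leq Z\bydef2S+n^{12}(\osc_Mv+e^{-\Lambda}).
\]
In particular $Z\geq0$ almost everywhere, and $Z$ has the required properties.
\end{proof}

We now combine the lemmas. Let
\[
L=\lceil(16/c_0)\log n\rceil,\qquad\calJ=\{j:e^{-N^3}<t_j\leq L^{-\beta L}\}.
\]
By \eqref{eq:count}, $|\calJ|$ is polylogarithmic in $n$. For each $j\in\calJ$, Lemma~\ref{lem:gap} applies with some $\ell\geq L$. Applying Lemma~\ref{lem:response} to the resulting measure gives a variable $Z_j$ with
\[
\bbE Z_j\leq n^{12}\big(2e^{-c_0L}+4e^{2N^3-\Lambda}\big)\leq3n^{-4}.
\]
By Markov's inequality, with probability at least $1-3n^{-2}$ we have $X\in G$ and $\sum_jZ_j\leq1/16$. Almost surely on this event, every $Q\in\calS(X)$ satisfies
\begin{align}
\sum_{j\in\calJ}\norm{\Pi_Q\psi_j}^2\leq2\sum_{j\in\calJ}Z_j+2|\calJ|e^{-2L}\leq\frac14.\label{eq:middle}
\end{align}

Let $\nu\neq0$ be a signed measure on at most $N$ points of $\supp Q$ with $\nu(1)=0$. The unit vector $z=\Phi(\nu)/\norm{\Phi(\nu)}$ lies in the range of $\Pi_Q$. In the sum $\sum_j\ip{z,\psi_j}^2=1$, the indices in $\calJ$ contribute at most $1/4$ by \eqref{eq:middle}. The indices with $t_j\leq e^{-N^3}$ contribute at most $1/4$ by Lemma~\ref{lem:atoms}. All other indices have $t_j>L^{-\beta L}$, so
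\begin{align}
\norm{\Phi(\nu)}_K\geq\tfrac12L^{-\beta L}\norm{\Phi(\nu)}>0.\label{eq:key}
\end{align}

Suppose $\supp Q$ contains $\binom{2L+d}{d}+2$ points. This number is at most $N$ for large $n$. By counting linear constraints, some $\nu\neq0$ on these points has $\nu(1)=0$ and $T_{2L}\Phi(\nu)=0$. Fact~\ref{fact:approx}(a) then gives $\norm{\Phi(\nu)}_K\leq L^{-(2\beta-o(1))L}\norm{\Phi(\nu)}$, which contradicts \eqref{eq:key}. Hence, whatever $P_0$ is, with probability at least $1-3n^{-2}$ every $Q\in\calS(X)$ has at most $C(\log n)^d$ support points.

It remains to pass to $\hatpdata$. If the constant in \eqref{eq:spill} is large enough, then $\pdata=\gamma\kappa+(1-\gamma)P_1$ with $\gamma=4m/n$ and some distribution $P_1$. Draw each sample by first choosing its component. By Chernoff's bound, at least $m$ samples come from $\kappa$ with probability at least $1-e^{-m}$. Condition on the components, and on all samples except the first $m$ that come from $\kappa$. Then $\hatpdata=P_X$ with $X\sim\kappa^m$. By Lemma~\ref{lem:reduce}, every solution, for every $f$ and $R$, belongs to $\calS(X)$. The total probability of failure is at most $3n^{-2}+e^{-m}\leq1/n$.\qed

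\section{Proof of Theorem~\ref{thm:sharp}}

If $\epsilon=0$, then $\hatpdata\in\calQ$, and the claim follows from Lemma~\ref{lem:reduce} and the injectivity of $\Phi$. In the other case, the upper bound is Theorem~\ref{thm:main} with $O=(-a,a)^d$.

Balls of radius $ck^{-1/d}$ around $k$ points cover at most half of the cube. So a distribution on $k$ points has $W_1$ distance at least $ck^{-1/d}/2$ from $U_1$. Together with $W_1(U_1,\pdata)\leq C\epsilon$, this gives the Wasserstein bound.

For the lower bound on the support, let $\ell=4\lfloor c_1\log n\rfloor$ for a small $c_1>0$. Let $(p_i)$ be the non-constant product Legendre polynomials of degree at most $\ell$, orthonormal in $L^2(U_1)$. They are bounded by $C^\ell$ on $[-a,a]^d$, so $|\pdata(p_i)|\leq\epsilon C^\ell$. By Hoeffding's inequality, with probability at least $1-1/n$ we have $|\hatpdata(p_i)|\leq2C^\ell n^{-1/3}$ for all $i$. If $c_1$ is small, then on this event
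\[
q\bydef1+\sum_i\hatpdata(p_i)\,p_i\geq\tfrac12\qquad\text{on }M.
\]
Thus $qU_1\in\calQ$, and it has the same moments as $\hatpdata$ up to degree $\ell$. By Lemma~\ref{lem:reduce} and Fact~\ref{fact:approx}(a), every solution satisfies
\[
\norm{\Phi(Q^*)-\Phi(qU_1)}\leq2\norm{\Phi(\hatpdata)-\Phi(qU_1)}\leq\ell^{-(\beta-o(1))\ell}.
\]

Suppose $|\supp Q^*|<\binom{\ell/4+d}{d}$. Then some polynomial $p$ of degree at most $\ell/4$, with $U_1(p^2)=1$, vanishes on $\supp Q^*$. By Facts~\ref{fact:poly} and~\ref{fact:approx}(b), there is $h\in\calH$ with $\sup_M|h-p^2|\leq1/8$ and $\norm{h}\leq\ell^{(\beta/2+o(1))\ell}$. Hence
\[
\tfrac14\leq(qU_1-Q^*)(h)\leq\ell^{-(\beta/2-o(1))\ell},
\]
which is false for large $n$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}

\paragraph{Part (a).} We work on the event where \eqref{eq:key} holds, with $\beta=1/2$. Let $k$ be the dimension of the space of polynomials of degree at most $2L$ restricted to $V$, and note that $k+2\leq N$. Suppose $V\cap\supp Q^*$ contains $k+2$ points. Then some $\nu\neq0$ on these points annihilates the constants and all basis functions $\varphi_\alpha=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ with $|\alpha|\leq2L$. Thus $\Phi(\nu)=\sum_{|\alpha|>2L}\nu(\varphi_\alpha)\varphi_\alpha$. By the Cauchy--Schwarz inequality, for $x\in K$,
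\[
|\Phi(\nu)(x)|\leq\norm{\Phi(\nu)}\Big(\sum_{j>2L}\frac{|x|^{2j}}{j!}\Big)^{1/2}\leq L^{-(1-o(1))L}\norm{\Phi(\nu)}.
\]
This contradicts \eqref{eq:key}.

\paragraph{Part (b).} The density of $\pdata$ is bounded below on a connected shell around the sphere. Polynomials of degree at most $\ell$ on the sphere form a space of dimension $\Theta(\ell^{d-1})$. So (a) gives the upper bound, and the Wasserstein bound follows by covering, as before.

Let $Y$ range over a real $L^2(U)$-orthonormal basis of spherical harmonics, and let $j$ denote the degree of $Y$. The Funk--Hecke formula gives $\Phi(YU)(x)=a_j(|x|)\,Y(x/|x|)$, where
\begin{align}
a_j(r)=e^{-(1+r^2)/2}\,\Gamma(d/2)\sum_{i\geq0}\frac{(r/2)^{j+2i}}{i!\,\Gamma(i+j+d/2)}.\label{eq:funk}
\end{align}
Put $\lambda_j=a_j(1)$. For $j\geq1$ we have $C^{-j}\leq j!\,\lambda_j\leq C^j$, and $a_j(|x|)\leq C^j\lambda_j$ on $\supp\pdata$. The vectors $\Phi(YU)$ are orthogonal with squared norms $\lambda_j$, and their closed span contains $\Phi(Q)$ for all $Q\in\calQ$. So for any target $P$, up to a term independent of $Q$,
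\begin{align}
\norm{\Phi(P)-\Phi(Q)}^2=\sum_{Y:\,j\geq1}\lambda_j\big(y_Y-Q(Y)\big)^2,\qquad y_Y\bydef P(\Phi(YU))/\lambda_j.\label{eq:sphere}
\end{align}
For $P=\pdata$, rotation invariance gives $y_Y=0$ for $j\geq1$, so the only solution is $U$.

For $P=\hatpdata$, each $y_Y$ is an average of $n$ independent centered variables bounded by $C^j$. Both $\sup|Y|$ and the number of harmonics of degree $j$ grow polynomially in $j$. Let $\ell=4\lfloor c_1\log n\rfloor$ with $c_1$ small. By Hoeffding's inequality, $q=1+\sum_{1\leq j\leq\ell}y_YY\geq1/2$ with probability at least $1-1/n$. The sum in \eqref{eq:sphere} is at most $C^\ell/\ell!$ at $Q=qU$, and hence also at every solution $Q^*$. Therefore
\[
|(Q^*-qU)(Y)|^2\leq C^\ell\,(\ell/2)!/\ell!\qquad\text{for }j\leq\ell/2.
\]
Suppose a polynomial $p$ of degree at most $\ell/4$, with $U(p^2)=1$, vanishes on $\supp Q^*$. The harmonic coefficients of $p^2$ have absolute sum at most $C^\ell$, so $(qU-Q^*)(p^2)=o(1)$. But this quantity is at least $1/2$. Thus no such $p$ exists, and $|\supp Q^*|\geq c(\log n)^{d-1}$.\qed

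\begin{proof}[Proof of Remark~\ref{rem:inside}]
For $r\leq1/2$, \eqref{eq:funk} gives $a_j(r)\leq2^{1-j}\lambda_j$. So $\bbE|y_Y|\leq2^{1-j}n^{-1/2}$ for $j\geq1$, and $\bbE\sum_{j\geq1}|y_Y|\sup|Y|\leq Cn^{-1/2}$. With probability $1-O(n^{-1/2})$, the series $1+\sum_{j\geq1}y_YY$ is therefore a positive density. It defines the only distribution at which the sum in \eqref{eq:sphere} vanishes.
\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}

\begin{lemma}\label{lem:ball}
There is $A_d\geq1$ such that every polynomial $p$ of degree at most $\ell$, where $\ell\geq2$, satisfies $|p|\geq A_d^{-\ell}\sup_{[-1,1]^d}|p|$ on some ball of radius $1/(A_d\ell)$ inside $[-1,1]^d$.
\end{lemma}
\begin{proof}
Normalize the supremum to $1$, and let $\tilde p=p\prod_i(1-x_i^2)^\ell$. Fact~\ref{fact:poly} on $[-1/2,1/2]^d$ shows that $\max_{[-1,1]^d}|\tilde p|\geq C^{-\ell}$. At a maximizer we thus have $\prod_i(1-x_i^2)\geq1/C$, so the maximizer is bounded away from the boundary. Bernstein's inequality gives $|\partial_i\tilde p|\leq3\ell(1-x_i^2)^{-1/2}\max|\tilde p|$. Hence $|p|\geq|\tilde p|\geq\frac12\max|\tilde p|$ within distance $c/\ell$ of the maximizer.
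\end{proof}

Let $\calU$ be the closed convex hull of $\{P(h)-f^*\circ h:h\in H\}$ under locally uniform convergence on $W$. It is compact by Montel's theorem, and $D_{f,H}(P||Q)=\max_{u\in\calU}Q(u)$ is weakly continuous in $Q$. So a solution $Q^*$ attains the minimum $\Delta$ over $\barQ$. By Fact~\ref{fact:reweight}, it is also a minimizer over all probability measures on $E=\supp Q^*$.

Both this set of measures and $\calU$ are compact and convex, and $Q(u)$ is bilinear and continuous. The minimax theorem~\cite{Fan53} therefore gives $u\in\calU$ with $\min_Eu=\Delta$. Since $Q^*(u)\leq\Delta$, we have $u=\Delta$ on $E$. Since $f^*(t)\geq t$, we have $P(u)\leq0$. Thus $g=\Delta-u$ satisfies
\[
g=0\text{ on }E,\qquad\sup_B|g|\geq\Delta,\qquad\sup_W|g|\leq4A.
\]
In particular, $E$ lies in the zero set of a non-zero real-analytic function on $B$, which has measure zero.

By Cauchy's estimates, we can fix a small cube $I'\subseteq I$, depending only on $I$ and $W$, with the following property. For every $\ell$, the Taylor polynomial $p$ of $g$ of degree $\ell$ at the center of $I'$ satisfies $\sup_{I'}|g-p|\leq C(2A_d)^{-\ell}$.

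For $x\in B$, restrict $g$ to the complex line through $x$ and the center of $I'$. The restriction is bounded by $4A$ on a neighbourhood of fixed width of the segment joining these points. It is bounded by $\sup_{I'}|g|$ on a real segment of fixed length around the center. The two-constants theorem~\cite[Section 4.3]{Ran95} gives $|g(x)|\leq C(\sup_{I'}|g|)^\theta$, with $C$ and $\theta>0$ independent of $x$ and $g$. Hence $\sup_{I'}|g|\geq c\Delta^{1/\theta}$.

Finally, apply Lemma~\ref{lem:ball} to $p$ on $I'$, after rescaling. On some ball of radius $c/\ell$ inside $I'$,
\[
|g|\geq A_d^{-\ell}\big(c\Delta^{1/\theta}-2C\,2^{-\ell}\big).
\]
This is positive for $\ell=\lceil C'\log(2+1/\Delta)\rceil$ with $C'$ large, so the ball is disjoint from $E$.\qed

\end{document}
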